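# ON THE BEST EXPONENTIAL RATE OF EMPIRICAL BAYES TWO-STAGE TESTS IN A DISCRETE EXPONENTIAL FAMILY

Claude

*Autonomous unpublished manuscript*

**Keywords and phrases:** Censored data, Chernoff information, empirical Bayes, lower bound, regret exponent, two-stage test.

## Abstract

An empirical Bayes two-stage test itself decides which second-stage observations enter the historical data. We determine the exponential rates at which its regret can decrease under weighted linear error loss. Consider any class of priors that have unique Bayes tests, satisfy a moment condition and put mass above the tested value. We give a necessary and sufficient condition for a function of the prior to be an attainable exponent on this class. The best common exponent is the least Chernoff information between two priors with different Bayes tests, computed for data censored by the Bayes stopping rule of one of the two. For priors on a bounded interval, we also find the best exponent at a prior with a unique Bayes test that is compatible with exponential convergence at the others. In the Poisson family, tests that learn only from first-stage data can lose an arbitrarily large factor in this exponent. The maximum likelihood plug-in test, which uses all the recorded data, can also be strictly suboptimal.

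## 1. Introduction

In the empirical Bayes problem of Robbins (1956), a decision problem recurs with a fixed unknown prior. A procedure is judged by its regret, the excess of its risk over the Bayes risk. For one-stage tests in a discrete exponential family, Johns and Van Ryzin (1971) obtained polynomial rates and Liang (1988) an exponential rate. Karunamuni (1988) studied sequential components. Liang (1998) treated two-stage tests with a weighted linear loss and stated a regret bound $O(\exp(-\kappa n))$. His constant $\kappa$ comes from several tail inequalities and is not claimed to be best. His test ignores past second-stage observations, although they have already been paid for.

We ask how large $\kappa$ can be. The past data are not iid, because a second-stage observation is recorded only if the test in use calls for it. Calling for it where the Bayes test would stop is itself a source of regret, so a good procedure does so only with exponentially small probability. Events of such probability are, however, exactly those that determine $\kappa$.

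All priors below satisfy Liang's two conditions, recalled in (2.2). A prior is called *regular* if its Bayes test is unique. We prove the following.

1. On an arbitrary class of regular priors, the attainable exponents are characterized by one inequality for each ordered pair of priors with different Bayes tests (Theorem 4.1). The class need not be finite or parametric.
2. On the class of all priors on an interval $(0,\bar\theta]$ of the parameter space, regular or not, we find the supremum of the exponents at a given regular prior among procedures that converge exponentially everywhere (Theorem 4.2). It can exceed the corresponding supremum for first-stage procedures by an arbitrarily large factor (Example 1).
3. For two regular priors we compute the exponent of the maximum likelihood plug-in test (Theorem 4.3). It can miss almost all of the gain that second-stage data offer (Example 2).

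We do not characterize all attainable exponents for classes containing nonregular priors. The proofs do not use Liang's rate theorem.

For iid data, the description of error exponents by divergences goes back to Chernoff (1952), Hoeffding (1965) and Blahut (1974). Tuncel (2005) treated several hypotheses, and Park and Lee (2026) found the regret exponent of finite Bayes decision problems. We use the counting of empirical laws and the change of measure from this literature.

In controlled sensing (Chernoff (1959); Nitinawarat, Atia and Veeravalli (2013)) experiments are chosen adaptively, but the choice of experiment carries no regret. Where it does, Graves and Lai (1997) showed that the experiment generated by the optimal action governs logarithmic cumulative regret. Bubeck, Munos and Stoltz (2011) showed that small cumulative regret limits the accuracy of a final choice in bandit problems. Adusumilli, Gu and Tao (2026) study empirical Bayes estimation from adaptive experiments. To our knowledge, the attainable exponents have not been determined when each action both incurs regret and censors the data.

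Section 2 describes the component problem. Section 3 constructs the procedure, and Section 4 establishes the bounds and the main theorems. The lemmas they need are proved in Section 5. Section 6 contains the two examples.

## 2. Two-Stage Tests

### 2.1. The Component Problem

Let $\mathbb N=\{0,1,\ldots\}$. Given $\theta$, the observations $X$ and $Y$ are independent with probability function

$$f(z|\theta)=a(z)\beta(\theta)\theta^z,\qquad z\in\mathbb N,\quad 0<\theta<\mathcal Q, \tag{2.1}$$

where every $a(z)>0$. The hypotheses are $H_0:\theta\ge\theta_0$ and $H_1:\theta<\theta_0$. A wrong decision costs $|\theta-\theta_0|/\beta(\theta)$, and each observation costs $c>0$.

A *test* $\delta$ consists of a continuation set $C\subset\mathbb N$ and a decision for each value of the *outcome*

$$\pi_C(X,Y)=\begin{cases}(X,Y)&\text{if }X\in C,\\ X&\text{if }X\notin C.\end{cases}$$

Randomized tests are mixtures of these. All priors are assumed to satisfy

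$$\int\frac{\theta}{\beta(\theta)}\,dG(\theta)<\infty,\qquad G((\theta_0,\mathcal Q))>0. \tag{2.2}$$

The second condition is equivalent to Liang's condition $M_2<\infty$. The Bayes risk $R(G,\delta)$ of every test is at most
$$K(G)=2c+\int\frac{|\theta-\theta_0|}{\beta(\theta)}\,dG(\theta)<\infty.$$
Put $R(G)=\min_\delta R(G,\delta)$.

Let $P_G^C$ be the marginal law of $\pi_C(X,Y)$. It gives positive probability to every outcome. We write $f_G=P_G^\emptyset$ and $P_G=P_G^{\mathbb N}$. For a fixed $\bar\theta\in(\theta_0,\mathcal Q)$, let $\mathcal P$ be the class of all priors on $(0,\bar\theta]$ that satisfy (2.2). The point mass at $\theta$ is denoted by $\Delta_\theta$.

### 2.2. The Bayes Two-Stage Test

We restate Liang's Bayes test in a convenient form. Let

$$w_G(z)=\int(\theta-\theta_0)\theta^z\beta(\theta)\,dG(\theta),$$

$$V_G(x)=a(x)\min\Big\{\sum_y a(y)w_G(x+y)^+,\ \sum_y a(y)w_G(x+y)^-\Big\}.$$

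Rejecting rather than accepting $H_0$ at $(x,y)$ adds $a(x)a(y)w_G(x+y)$ to the risk. Hence, apart from ties, a Bayes test

- continues at $x$ iff $V_G(x)>cf_G(x)$;
- on stopping at $x$, accepts $H_0$ iff $\sum_y a(y)w_G(x+y)>0$;
- on observing $(x,y)$, accepts $H_0$ iff $w_G(x+y)>0$.

These quantities depend on $G$ only through $f_G$. By (2.2), $w_G(z)/\theta_0^z$ increases to infinity, so Bayes continuation sets are finite.

For regular $G$, denote the Bayes test by $\delta_G$ and its continuation set by $C(G)$. Regularity is the usual case: given $G$, outside a countable set of values of $\theta_0$, ties occur for only finitely many costs $c$.

Say that $\delta$ *matches $\delta_G$ up to $J$* if the two tests take the same first-stage action at each $x\le J$ and, where they continue, the same decision for each $y\le J$. The risk is a sum over $x$ of terms that are minimized separately. For regular $G$, each of the finitely many ways of failing to match has a positive cost. Thus there is $\gamma(G,J)>0$ such that

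$$R(G,\delta)-R(G)\ge\gamma(G,J)\quad\text{unless $\delta$ matches $\delta_G$ up to $J$.} \tag{2.3}$$

### 2.3. Information Numbers

Let $D(\nu\|P)=\sum_z\nu(z)\ln[\nu(z)/P(z)]$. We use the standard facts that $D$ is convex and lower semicontinuous, that it does not increase when data are discarded, and that $D(\nu\|P)\ge\frac12\|\nu-P\|_1^2$ (Pinsker's inequality).

For two priors $G,F$ and $0\le\lambda\le1$, put

$$\Phi_\lambda^C(G,F)=-\ln\sum_z P_G^C(z)^{1-\lambda}P_F^C(z)^\lambda .$$

This is continuous and concave in $\lambda$ and vanishes at $0$ and $1$. It is strictly concave if $f_G\ne f_F$, in particular for regular priors with different Bayes tests. Its maximum is the Chernoff information of the censored experiment.

## 3. Construction of an Empirical Bayes Two-Stage Test

### 3.1. Empirical Bayes Framework

Let $Z_j=(X_j,Y_j)$, $j\ge1$, be iid with law $P_G$. In round $j$ a test $\delta_j$ with continuation set $C_j$ is used, and only $\pi_{C_j}(Z_j)$ is recorded. A *procedure* chooses $\delta_{n+1}$ as a measurable function of the first $n$ recorded outcomes and an independent random variable $U$, which supplies all randomization. A *first-stage procedure*, such as Liang's, uses only $U$ and $X_1,\ldots,X_n$.

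The regret and the *exponent* of a procedure are

$$r_n(G)=E_G R(G,\delta_{n+1})-R(G),\qquad \rho(G)=\liminf_{n\to\infty}-\frac1n\ln r_n(G).$$

Thus $\rho(G)$ is the supremum of the $\kappa$ for which $r_n(G)=O(\exp(-\kappa n))$. A function $e:\mathcal G\to[0,\infty)$ is *attainable* on a class $\mathcal G$ if a single procedure has $\rho(G)\ge e(G)$ for all $G\in\mathcal G$.

### 3.2. Estimation of the Censored Laws

Let $I$ be an interval of $t$ rounds, and let $d_t=\lfloor t^{1/4}\rfloor$. From the outcomes $\pi_C(Z_j)$, $j\in I$, delete those with a coordinate greater than $d_t$. Let $\hat P_I^C$ be the empirical law of the rest. If none is left, every divergence $D(\hat P_I^C\|\cdot)$ is taken to be $+\infty$. The deletion lets us avoid tail conditions on the priors.

Call $I$ *$(G,s)$-atypical* if

$$D(\hat P_I^C\|P_G^C)\ge s\quad\text{for some }C\subset\mathbb N.$$

This event is defined from the iid pairs $Z_j$, whether recorded or not. It is used only in the analysis.

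### 3.3. The Proposed Procedure

Let $\mathcal G$ be a class of regular priors and let $e:\mathcal G\to[0,\infty)$. A test $\delta$ is *confirmed on $I$* if, for some $F\in\mathcal G$,

$$\delta=\delta_F\quad\text{and}\quad D\big(\hat P_I^{C(F)}\,\big\|\,P_F^{C(F)}\big)<e(F).$$

This can be checked from the outcomes that $\delta$ itself would record. The procedure $\delta^*$ runs in epochs $i=1,2,\ldots$. Epoch $i$ ignores all earlier data and proceeds as follows.

(1) For $i$ rounds, use a test that always takes the second observation.

(2) If no test is confirmed on these rounds, end the epoch. Otherwise select a confirmed test $\delta$ by any fixed rule.

(3) Use $\delta$. After each round, check whether $\delta$ is still confirmed on the whole epoch so far, and end the epoch as soon as it is not.

The idea of keeping a model until the data it generates reject it appears, for another purpose, in Foster and Young (2003).

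## 4. Asymptotic Optimality

The decisive condition on an ordered pair $(G,F)$ of regular priors is

$$(1-\lambda)e(G)+\lambda e(F)\le\Phi_\lambda^{C(G)}(G,F)\quad\text{for some }\lambda\in[0,1]. \tag{4.1}$$

By Lemma 5.1, it says that no law $\nu$ satisfies both

$$D\big(\nu\|P_G^{C(G)}\big)<e(G)\quad\text{and}\quad D\big(\nu\|P_F^{C(G)}\big)<e(F). \tag{4.2}$$

### 4.1. An Upper Bound of the Regret

**Proposition 4.1.** Suppose that (4.1) holds for all ordered pairs in $\mathcal G$ with different Bayes tests. Then $\delta^*$ satisfies
$$r_n(G)\le K(G)\exp\{-ne(G)+o(n)\}\quad\text{for every }G\in\mathcal G.$$

**Proof:** Fix $G$, and let "atypical" mean $(G,e(G))$-atypical. Two facts are needed.

(a) If $\delta_G$ is not confirmed on $I$, then $I$ is atypical. This follows from the definition, with $C=C(G)$.

(b) If a test $\delta\ne\delta_G$ is confirmed on $I$, then $I$ is atypical. Indeed, let $F$ be a prior that confirms it. Condition (4.1) for $(F,G)$ gives $D(\hat P_I^{C(F)}\|P_G^{C(F)})\ge e(G)$.

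Consider a completed epoch. If it ended in step (2), or ended because $\delta_G$ lost confirmation, it is atypical by (a). Otherwise a test different from $\delta_G$ was still confirmed just before its last round. By (b), the epoch without that round is atypical.

Now suppose that $\delta^*_{n+1}\ne\delta_G$, and let round $n+1$ lie in epoch $i$. Since $i(i-1)/2\le n$, we have $i\le2\sqrt n$. If this round belongs to step (1), fewer than $i$ rounds of the epoch precede it. If it belongs to step (3), the preceding rounds of the epoch form an atypical interval, by (b).

Thus at most $2\sqrt n$ disjoint atypical intervals cover all but at most $4\sqrt n$ of the first $n$ rounds. By Lemma 5.2, this has probability at most $\exp\{-ne(G)+o(n)\}$. □

The test in step (1) is never Bayes. So, when $e(G)>0$, the proof also shows that the expected total number of rounds spent in step (1) is finite.

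### 4.2. A Lower Bound of the Regret

**Proposition 4.2.** Let $G,F$ be regular with $\delta_G\ne\delta_F$. If some procedure has $\rho(G)\ge e(G)$ and $\rho(F)\ge e(F)$, then (4.1) holds.

**Proof:** Write $C=C(G)$. If (4.1) fails, Lemma 5.1 gives a finitely supported $\nu$ satisfying (4.2). Choose $J$ so large that $X\le J$ under $\nu$ and no test matches both $\delta_G$ and $\delta_F$ up to $J$. Let $M_j$ be the event that $\delta_j$ matches $\delta_G$ up to $J$. By (2.3), for some $\gamma>0$,

$$\Pr\nolimits_G(M_{n+1}^c)\le r_n(G)/\gamma,\qquad \Pr\nolimits_F(M_{n+1})\le r_n(F)/\gamma. \tag{4.3}$$

We change measure twice, first for the full pairs and then for the censored outcomes. Extend $\nu$ to pairs by

$$\tilde\nu(z)=P_G(z)\,\frac{\nu(\pi_C(z))}{P_G^C(\pi_C(z))}.$$

Under $\tilde\nu$ the outcome $\pi_C(Z)$ has law $\nu$, and $D(\tilde\nu\|P_G)=D(\nu\|P_G^C)<e(G)$.

Run the procedure on iid pairs with law $\tilde\nu$. By (4.3) and Lemma 5.3, almost surely $M_j$ occurs for all large $j$. Since the pairs take countably many values, there are $m$ and $\mathbf z\in(\mathbb N^2)^m$ such that, with positive probability,

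$$(Z_1,\ldots,Z_m)=\mathbf z\quad\text{and $M_j$ occurs for all }j>m. \tag{4.4}$$

Fix the first $m$ pairs at $\mathbf z$, and put $O_j=\pi_C(Z_{m+j})$. Let $A_n$ be the event that $X_{m+1},\ldots,X_{m+n}\le J$ and that $M_{m+1},\ldots,M_{m+n+1}$ all occur. If $M_{m+j}$ occurs and $X_{m+j}\le J$, the outcome recorded in round $m+j$ is exactly $O_j$. By induction, $A_n$ is determined by $U,O_1,\ldots,O_n$.

When the $O_j$ are iid with law $P_F^C$, (4.3) gives

$$\Pr(A_n)\le\frac{r_{m+n}(F)}{\gamma\,P_F^{\otimes m}(\mathbf z)},$$

and the denominator is positive. Since $D(\nu\|P_F^C)<e(F)$, Lemma 5.3 shows that almost surely only finitely many $A_n$ occur when the $O_j$ are iid with law $\nu$. This contradicts (4.4). □

### 4.3. Rate of Convergence

Propositions 4.1 and 4.2 give the main result.

**Theorem 4.1.** Let $\mathcal G$ be any class of regular priors satisfying (2.2). A function $e:\mathcal G\to[0,\infty)$ is attainable if and only if (4.1) holds for every ordered pair $G,F\in\mathcal G$ with $\delta_G\ne\delta_F$. In that case it is attained by $\delta^*$.

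**Remark 4.1.** Suppose instead that the data available are $\pi_C(Z_1),\ldots,\pi_C(Z_n)$ for a fixed $C$, whatever tests were used. The choice $C=\emptyset$ gives first-stage procedures. The choice $C=\mathbb N$ describes a statistician who is shown every past $Y_j$ free of charge.

In this classical iid setting, the theorem holds with $C$ in place of $C(G)$. For sufficiency, use $\delta_F$ for any $F$ with $D(\hat P^C_{[1,n]}\|P_F^C)<e(F)$, if there is one, and apply Lemma 5.2. For necessity, apply Lemma 5.3 to both of the complementary events in (4.3).

Suppose that $\mathcal G$ has at least two Bayes tests. With infima over ordered pairs such that $\delta_G\neq\delta_F$, define

$$\kappa^*=\inf\max_\lambda\Phi_\lambda^{C(G)}(G,F),\qquad \kappa_1=\inf\max_\lambda\Phi_\lambda^{\emptyset}(G,F),\qquad \kappa_2=\inf\max_\lambda\Phi_\lambda^{\mathbb N}(G,F).$$

**Corollary 4.1.** (a) The largest attainable constant exponent on $\mathcal G$ is $\kappa^*$. It is $\kappa_1$ for first-stage procedures, and $\kappa_2$ when all past pairs are shown.

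(b) If $\sup_{\mathcal G}K(G)<\infty$ and $\sup_{\mathcal G}\Pr_G(X>d)\to0$ as $d\to\infty$, then $\delta^*$ with $e\equiv\kappa^*$ satisfies $\sup_{\mathcal G}r_n(G)\le\exp\{-n\kappa^*+o(n)\}$.

(c) If $\mathcal G$ is a weakly compact set of regular priors in $\mathcal P$, then $0<\kappa_1\le\kappa^*<\kappa_2$. If also every $C(G)$ is nonempty, then $\kappa_1<\kappa^*$.

**Proof:** Part (a) follows from Theorem 4.1 and Remark 4.1. Part (b) follows from the uniformity in Lemma 5.2.

For (c), Lemma 5.4(b) shows that $\delta_G$ is locally constant on $\mathcal G$. The pairs with different Bayes tests therefore form a compact set. For fixed $C$, $\Phi^C_\lambda(G,F)$ is continuous in $(\lambda,G,F)$, by Scheffé's theorem and the bound $p^{1-\lambda}q^\lambda\le p+q$. Hence the three infima are attained, and $\kappa_1>0$.

For each $x$, the conditional law of $Y$ given $X=x$ determines the moments of $\theta^x\beta(\theta)^2dG(\theta)$ up to a constant. It therefore determines $G\in\mathcal P$. By Hölder's inequality, adding any point to $C$ strictly increases $\Phi_\lambda^C(G,F)$ when $G\ne F$ and $0<\lambda<1$. Apply this at a pair attaining $\kappa_2$, using $C(G)\ne\mathbb N$, and at a pair attaining $\kappa^*$. □

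### 4.4. All Priors on an Interval

We now require exponential convergence throughout $\mathcal P$, including the nonregular priors. For regular $G\in\mathcal P$, define

$$\sigma(G)=\inf_F\ \min_{C\in\{C(G),C(F)\}}D(P_F^C\|P_G^C),\qquad \sigma_1(G)=\inf_F D(f_F\|f_G),$$

where $F$ ranges over the regular priors in $\mathcal P$ with $\delta_F\ne\delta_G$. Lemma 5.4(b) and Pinsker's inequality give $0<\sigma_1(G)\le\sigma(G)$.

**Theorem 4.2.** Let $G\in\mathcal P$ be regular. Among procedures with $\rho(F)>0$ for every $F\in\mathcal P$, the supremum of $\rho(G)$ is $\sigma(G)$. Among first-stage procedures with this property, it is $\sigma_1(G)$.

**Proof:** Apply Proposition 4.2 to $(G,F)$ and to $(F,G)$, with $e(F)>0$, and take $\nu=P_F^C$ in the form (4.2). This gives $\rho(G)\le\sigma(G)$.

For the converse, fix $0<s<\sigma(G)$ and $0<\alpha<1$. Let the first-stage procedure $\delta^0$ and the finite sets $\mathcal B(F)$ of Bayes tests be those of Lemma 5.4. Divide time into blocks of lengths $1,2,\ldots$, and use one test throughout each block. *Flag* a completed block $I$ if $D(\hat P_I^C\|P_G^C)\ge s$, where $C$ is the continuation set used in it. In a block that begins after $m$ rounds, use $\delta^0_{m+1}$ if the flagged blocks have total length at least $\alpha m$. Otherwise use $\delta_G$.

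If round $n+1$ lies in that block, then $n-2\sqrt n\le m\le n$. Flagged blocks are $(G,s)$-atypical, so Lemma 5.2 gives $\rho(G)\ge\alpha s$.

It remains to show that $\rho(F)>0$ for each $F\in\mathcal P$. If $\mathcal B(F)=\{\delta_G\}$, this follows from Lemma 5.4(c). Otherwise we claim that

$$D(P_F^C\|P_G^C)\ge\sigma(G) \tag{4.5}$$

whenever $C$ is the continuation set of a test in $\mathcal B(F)\cup\{\delta_G\}$.

Take any test in $\mathcal B(F)\setminus\{\delta_G\}$, and write it as $\delta_{F'}$ with $F'\in\mathcal P$ regular. For $0<t<1$, the prior $(1-t)F+tF'$ has the unique Bayes test $\delta_{F'}$. For $C=C(G)$ or $C=C(F')$, convexity gives

$$\sigma(G)\le(1-t)D(P_F^C\|P_G^C)+tD(P_{F'}^C\|P_G^C).$$

The last divergence is finite, since $P_{F'}(x,y)/P_G(x,y)$ grows at most exponentially in $x+y$ and $E_{F'}(X+Y)<\infty$. Letting $t\to0$ proves (4.5).

By lower semicontinuity and Pinsker's inequality, there is $\eta>0$ such that, for these finitely many $C$,
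$$D(\nu\|P_F^C)<\eta\quad\text{implies}\quad D(\nu\|P_G^C)>s.$$

Put $m_0=(1-\alpha)m/2$. Outside an event of exponentially small probability under $F$, we have $\delta^0_{j+1}\in\mathcal B(F)$ for all $m_0\le j\le m$. Every unflagged block begun after at least $m_0$ rounds is then $(F,\eta)$-atypical. If the test in round $n+1$ is not Bayes for $F$, it is not $\delta^0_{m+1}$, so these blocks have total length at least $m_0-2\sqrt n$. By Lemma 5.2, this too has exponentially small probability.

Now let $s\uparrow\sigma(G)$ and $\alpha\uparrow1$. For first-stage procedures, use $C=\emptyset$ throughout, with Remark 4.1 in place of Proposition 4.2. □

### 4.5. The Maximum Likelihood Plug-In Test

Let $\mathcal G=\{G,F\}$ consist of two regular priors with different Bayes tests. Let $L_n$ be the log likelihood ratio of $F$ to $G$, computed from all outcomes recorded in $n$ rounds. The plug-in procedure uses $\delta_G$ in round $n+1$ if $L_n\le0$, and $\delta_F$ otherwise.

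Write $\phi_0(\lambda)=\Phi_\lambda^{C(G)}(G,F)$ and $\phi_1(\lambda)=\Phi_\lambda^{C(F)}(G,F)$. Then $\kappa^*$ is the maximum of $\min\{\phi_0(\lambda),\phi_1(\lambda')\}$ over all $\lambda,\lambda'\in[0,1]$. The plug-in procedure attains only a constrained maximum.

**Theorem 4.3.** For the plug-in procedure, $\min\{\rho(G),\rho(F)\}$ equals

$$\kappa_{ML}=\max_{0\le\lambda'\le\lambda\le1}\min\{\phi_0(\lambda),\phi_1(\lambda')\}.$$

**Proof:** Up to constant factors, $r_n(G)+r_n(F)$ equals

$$q_n=\Pr\nolimits_G(L_n>0)+\Pr\nolimits_F(L_n\le0)=E_G\min(1,e^{L_n}).$$

For $\lambda'\le\lambda$, put $v(l)=\min(e^{\lambda l},e^{\lambda' l})\ge\min(1,e^l)$. If $L_n\le0$, then $v(L_n)=e^{\lambda L_n}$, and the conditional mean of $v(L_{n+1})$ under $G$ is at most $e^{-\phi_0(\lambda)}v(L_n)$. If $L_n>0$, it is likewise at most $e^{-\phi_1(\lambda')}v(L_n)$. Hence $q_n\le e^{-n\kappa_{ML}}$. If $\kappa_{ML}=\kappa^*$, Corollary 4.1(a) completes the proof.

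Suppose that $\kappa_{ML}<\kappa^*$, and let $\lambda_i$ maximize $\phi_i$. Then
$$\lambda_0<\lambda_1,\qquad \phi_0(\lambda_0)>\phi_1(\lambda_0),\qquad \phi_1(\lambda_1)>\phi_0(\lambda_1),$$
since otherwise one of $(\lambda_0,\lambda_1)$, $(\lambda_0,\lambda_0)$, $(\lambda_1,\lambda_1)$ would be an admissible pair with value at least $\kappa^*$. So some $\lambda\in(\lambda_0,\lambda_1)$ has $\phi_0(\lambda)=\phi_1(\lambda)=\phi\le\kappa_{ML}$.

Change the law of the recorded data under $G$ by the density $e^{\lambda L_n+n\phi}$, and write $\tilde E$ for the new expectation. The increment of $L_n$ now has conditional mean $-\phi_0'(\lambda)>0$ when $L_n\le0$, and $-\phi_1'(\lambda)<0$ when $L_n>0$. Its conditional second moment is at most a constant $A$, because $0<\lambda<1$. Therefore $\tilde E L_n^2\le An$, and Jensen's inequality gives

$$q_n=e^{-n\phi}\tilde E\big[e^{-\lambda L_n}\min(1,e^{L_n})\big]\ge e^{-n\phi}\tilde Ee^{-|L_n|}\ge e^{-n\phi-\sqrt{An}}.\qquad\square$$

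Here $L_n$ is an oscillating random walk in the sense of Kemperman (1974). The effect of paths that stay near the switching point is familiar from Dupuis and Ellis (1992).

## 5. Lemmas

Lemmas 5.1 and 5.3 are standard. We include their proofs because the sample space is infinite.

**Lemma 5.1.** Let $P,P'$ be strictly positive laws on a countable set, let $\Phi_\lambda=-\ln\sum P^{1-\lambda}P'^{\lambda}$, and let $s,t\ge0$. The following are equivalent.

(a) $(1-\lambda)s+\lambda t\le\Phi_\lambda$ for some $\lambda\in[0,1]$.

(b) No law $\nu$ has both $D(\nu\|P)<s$ and $D(\nu\|P')<t$.

(c) No finitely supported law has both properties.

**Proof:** Let $P_\lambda=e^{\Phi_\lambda}P^{1-\lambda}P'^\lambda$. When both divergences on the left are finite,

$$(1-\lambda)D(\nu\|P)+\lambda D(\nu\|P')=D(\nu\|P_\lambda)+\Phi_\lambda. \tag{5.1}$$

Thus (a) implies (b), which implies (c).

Consider the set of $(s',t')$ for which some finitely supported $\nu$ has $D(\nu\|P)<s'$ and $D(\nu\|P')<t'$. It is nonempty, open, convex and closed under increasing either coordinate. Under (c) it omits $(s,t)$. A separating line gives $\lambda\in[0,1]$ such that $(1-\lambda)s+\lambda t$ is at most the left side of (5.1) for every finitely supported $\nu$. Taking $\nu$ to be $P_\lambda$ conditioned on growing finite sets gives (a). □

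**Lemma 5.2.** Fix $s\ge0$. Under $G$, the probability that $\{1,\ldots,n\}$ contains a family of at most $2\sqrt n$ disjoint $(G,s)$-atypical intervals, of total length at least $\ell$, is at most $\exp\{-s\ell+o(n)\}$. The term $o(n)$ is uniform in $\ell$. It is also uniform over any class of priors with $\sup_G\Pr_G(X>d)\to0$ as $d\to\infty$.

**Proof:** Fix an interval of length $t$ and a set $C$, and let $d=d_t$. At most $(d+1)^2$ values of the outcome escape deletion. An outcome is deleted with probability $q\le2\Pr_G(X>d)$.

The probability that $u$ specified rounds have a given empirical law $\nu$ is at most $\exp\{-uD(\nu\|P_G^C)\}$. Indeed, each sequence with that empirical law has probability equal to this factor times its $\nu^{\otimes u}$-probability. Summing over the empirical laws and the sets of retained rounds gives

$$\Pr\nolimits_G\{D(\hat P_I^C\|P_G^C)\ge s\}\le(t+1)^{(d+1)^2}\sum_{u=0}^t\binom tu e^{-su}q^{t-u}.$$

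The event depends on $C$ only through $C\cap[0,d]$. Hence the interval is atypical with probability at most

$$2^{d+1}(t+1)^{(d+1)^2}\{e^{-s}+2\Pr\nolimits_G(X>d)\}^t=\exp\{-st+o(t)\}.$$

For each $\epsilon>0$ there is thus a constant $A$ such that this is at most $\exp\{-st+\epsilon t+A\}$ for all $t$, with the stated uniformity in $G$.

Disjoint intervals are independent, and there are at most $(n+1)^{4\sqrt n}$ families. The required probability is therefore at most
$$(n+1)^{4\sqrt n}\exp\{-s\ell+\epsilon n+2A\sqrt n\}.$$
Since $\epsilon$ is arbitrary, the lemma follows. □

**Lemma 5.3.** Let $A_n$ be determined by the first $n$ terms of an iid sequence and an independent variable $U$. Suppose that $\liminf_n -n^{-1}\ln\Pr(A_n)>D(\nu\|P)$ when the common law is $P$. Then, when the common law is $\nu$, almost surely only finitely many $A_n$ occur.

**Proof:** Choose $s$ strictly between the two quantities. Let $B_n$ be the event that the log likelihood ratio of $\nu$ to $P$ for $n$ terms is at most $sn$. Then $\Pr_\nu(A_n\cap B_n)\le e^{sn}\Pr_P(A_n)$, which is summable. Under $\nu$, the strong law shows that $B_n$ occurs for all large $n$. Apply the Borel–Cantelli lemma. □

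For $F\in\mathcal P$, let $\mathcal B(F)$ be the set of tests that are Bayes for $F$ and are also the Bayes test of some regular prior in $\mathcal P$.

**Lemma 5.4.** (a) The regular priors are dense in $\mathcal P$ in total variation.

(b) Each $\mathcal B(F)$ is finite and nonempty. If $F_j\in\mathcal P$ are regular and $f_{F_j}\to f_F$ pointwise, then $\delta_{F_j}\in\mathcal B(F)$ for all large $j$.

(c) There is a first-stage procedure $\delta^0$ such that $\Pr_F\{\delta^0_{n+1}\notin\mathcal B(F)\}$ decreases exponentially for every $F\in\mathcal P$.

**Proof:** (a) By Section 2.2, a tie requires one of the following countably many linear functionals of $F$ to vanish:

$$w_F(z),\qquad \sum_y a(y)w_F(x+y),\qquad \pm a(x)\sum_{y\in S}a(y)w_F(x+y)-cf_F(x).$$

Here $S$ is an initial or final segment of $\mathbb N$, possibly empty. The first two kinds are nonzero at $\Delta_{\bar\theta}$, and the third is nonzero at $\Delta_{\theta_0}$. Thus $(F+s\Delta_{\theta_0}+t\Delta_{\bar\theta})/(1+s+t)$ is regular for almost all $s,t>0$.

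(b) Extend $\beta$ continuously to $0$. Every weak limit point of the $F_j$ on $[0,\bar\theta]$ gives the same integrals to the functions $\theta^z\beta(\theta)$ as $F$ does, so it equals $F$.

Choose $M$ with $w_F(M)>0$. Then $w_{F_j}(M)>0$ for large $j$. Every Bayes test for a prior with $w(M)>0$ stops and accepts at $x\ge M$, and accepts at the second stage whenever $x+y\ge M$. There are finitely many such tests, and their risk functions are continuous on $[0,\bar\theta]$. So those that are not Bayes for $F$ are not Bayes for $F_j$ when $j$ is large. Nonemptiness follows from (a).

(c) Choose a regular $\hat F_n\in\mathcal P$ that minimizes, to within $1/n$, the supremum distance between its distribution function of $X$ and the empirical one. Put $\delta^0_{n+1}=\delta_{\hat F_n}$.

Let $T_n$ be the supremum distance between the empirical and true distribution functions. By (a), the fitted distribution function is within $2T_n+1/n$ of the true one. By (b), there is $\tau=\tau(F)>0$ such that, for large $n$, $\delta^0_{n+1}\notin\mathcal B(F)$ implies $T_n>\tau$. Finally, $\Pr(T_n>\tau)\le A\exp(-2n\tau^2)$ for an absolute constant $A$, by Dvoretzky, Kiefer and Wolfowitz (1956). □

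## 6. Examples

**Example 1.** *(The Poisson distribution.)* We show that $\sigma(G)/\sigma_1(G)$ can be arbitrarily large, even when the Bayes test takes a second observation with arbitrarily small probability.

Fix an integer $k\ge3$ and a number $B$ with $(k+1)/k<B<k/(k-1)$. Let $\theta_0=\epsilon$ and $\bar\theta=B\epsilon$, and let $G$ be uniform on $(0,B\epsilon]$. The moments $u_j=B^j/(j+1)$ of $\theta/\epsilon$ under $G$ satisfy
$$u_0>u_1>\cdots>u_{k-1}<u_k.$$
Put

$$N=2^k-k-1,\qquad \psi(v)=v\ln(v/u_k)-v+u_k.$$

Adding to the uniform density a small multiple of the $k$th Legendre polynomial on $[0,B]$ changes the $k$th moment and no lower one. We may therefore choose $u>u_k$ so close to $u_k$ that

- $N\psi(u)\le\psi(u_{k-1})$;
- every $k$th moment in a neighborhood of $u$ arises in this way, with density ratio in $[1/2,2]$.

Set $c=\epsilon^k(u-u_{k-1})/(k-1)!$. We claim that

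$$\liminf_{\epsilon\to0}\frac{\sigma(G)}{\sigma_1(G)}\ge 2^k-k-1. \tag{6.1}$$

*The Bayes tests.* For $F\in\mathcal P$, let $v_j$ be the moments of $\theta/\epsilon$. For fixed indices, uniformly in $F$,

$$f_F(x)=\frac{\epsilon^x(v_x+O(\epsilon))}{x!},\qquad P_F(x,y)=\frac{\epsilon^{x+y}(v_{x+y}+O(\epsilon))}{x!\,y!},$$

$$w_F(z)=\epsilon^{z+1}(v_{z+1}-v_z+O(\epsilon)).$$

Also $|w_F(z)|\le(B\epsilon)^{z+1}$ for all $z$.

Suppose that, as $\epsilon\to0$, we have $v_j\to u_j$ for $j<k$ and $v_k\to v>u_{k-1}$. For small $\epsilon$, $w_F(z)$ is then negative for $z\le k-2$ and positive for $z\ge k-1$. Moreover,

$$V_F(x)=\frac{\epsilon^k(v-u_{k-1}+o(1))}{x!\,(k-1-x)!},\qquad x\le k-2.$$

So the Bayes test continues at $1,\ldots,k-2$, and stops and accepts at $x\ge k-1$. At $x=0$ it stops and rejects if $v<u$, and continues if $v>u$. In particular, $G$ is regular with $C(G)=\{1,\ldots,k-2\}$, a set of probability $O(\epsilon)$.

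*A lower bound for $\sigma(G)$.* Write each divergence as a sum of the nonnegative terms $q\ln(q/p)-q+p$. Consider a sequence $\epsilon\to0$, with regular priors $F$ and sets $C\in\{C(G),C(F)\}$ such that $\delta_F\ne\delta_G$ and $D(P_F^C\|P_G^C)=O(\epsilon^k)$.

The same bound holds for $D(f_F\|f_G)$. Its terms with $x<k$ force $v_j\to u_j$ for $j<k$. Pass to a subsequence on which $v_k\to v$. Since the Bayes tests differ, either $v\le u_{k-1}$ or $v\ge u$.

In the first case, the term $x=k$ of $D(f_F\|f_G)$ is at least $\epsilon^k(\psi(u_{k-1})+o(1))/k!$. In the second case, $C$ contains $1,\ldots,k-2$ and not $k$. The outcomes $k$ and $(x,k-x)$, $1\le x\le k-2$, then contribute

$$\frac{\epsilon^k}{k!}(\psi(v)+o(1))\Big\{1+\sum_{x=1}^{k-2}\binom kx\Big\}=\frac{\epsilon^k}{k!}(N\psi(v)+o(1)).$$

The two cases give $\sigma(G)\ge\epsilon^k(N\psi(u)+o(1))/k!$.

*An upper bound for $\sigma_1(G)$.* Let $F$ be the Legendre perturbation with $v_k=v$ slightly greater than $u$. For small $\epsilon$, it is regular and $\delta_F\ne\delta_G$.

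For $x<k$, Taylor expansion gives $f_F(x)-f_G(x)=O(\epsilon^k)$, so these terms contribute $O(\epsilon^{k+1})$ to $D(f_F\|f_G)$. The terms with $x>k$ also contribute $O(\epsilon^{k+1})$, since the density ratio is bounded. Hence $\sigma_1(G)\le\epsilon^k(\psi(v)+o(1))/k!$. Letting $v\downarrow u$ proves (6.1).

By Theorem 4.2, this loss is shared by every first-stage procedure that converges exponentially throughout $\mathcal P$.

**Example 2.** *(The Conway–Maxwell–Poisson distribution.)* Let $a(z)=(z!)^{-m}$. Fix $b>1$, and take $c=1$, $\theta_0=b+2$ and $\mathcal G=\{G,F\}$, where

$$G=(1-t^{-1/2})\Delta_{1/b}+t^{-1/2}\Delta_t,\qquad F=(1-t^{-3/2})\Delta_b+t^{-3/2}\Delta_t.$$

We choose $t$ large, and then $m$ large. The limits below are taken first in $m$ and then in $t$. As $m\to\infty$, we have $\beta(\theta)\to1/(1+\theta)$, and the terms with $y\ge2$ disappear from the sums in Section 2.2.

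For $G$, we have $w_G(0)/f_G(0)\to-(\theta_0-1/b)<-c$ and $w_G(1)\to\infty$. Thus $G$ is regular with $C(G)=\{0\}$.

For $F$, we have $w_F(x)/f_F(x)\to-2$ for $x=0,1$, while $w_F(2)\to\infty$ and $V_F(0)\to0$. Thus $F$ is regular with $C(F)=\{1\}$.

The laws of $(X,Y)$ converge in total variation to those of two independent Bernoulli trials. The success probability is $p=1/(1+b)$ under $G$, and $q=1-p$ under $F$. The functions $\Phi_\lambda^C$ converge uniformly in $\lambda$, and in the limit

$$\exp(-\Phi_\lambda^{\{0\}})=q^{2(1-\lambda)}p^{2\lambda}+pq+p^{1-\lambda}q^\lambda,\qquad \Phi_\lambda^{\{1\}}=\Phi_{1-\lambda}^{\{0\}},\qquad \Phi_\lambda^{\mathbb N}=2\Phi_\lambda^\emptyset.$$

As $b\to\infty$, uniformly in $\lambda$,

$$\Phi_\lambda^{\{0\}}=\min(2\lambda,1-\lambda)\ln b+O(1),\qquad \Phi_\lambda^\emptyset=\min(\lambda,1-\lambda)\ln b+O(1).$$

Therefore, with $t$ and $m$ chosen large enough for each $b$,

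$$\frac{(\kappa_1,\ \kappa_{ML},\ \kappa^*,\ \kappa_2)}{\ln b}\longrightarrow\Big(\frac12,\ \frac12,\ \frac23,\ 1\Big).$$

To first order, maximum likelihood gains nothing here from the second-stage data, whereas $\delta^*$ increases the exponent by one third. No procedure attains the doubling that free second-stage observations would give.
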